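# Static Prediction Games with Radial Kernels: When Regularization Secures a Unique Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brückner, Kanzow, and Scheffer showed that Nash logistic regression has a unique equilibrium if the product of the players' regularization parameters is large enough. Their theorem requires the data generator's feature vectors to range over a convex set, which the image of a radial kernel's feature map is not. We keep their cost functions but require the data generator to submit actual inputs from a closed convex input space. For every kernel that is a scale mixture of Gaussians, we determine, within a factor of 20, the least regularization that guarantees exactly one pure equilibrium on all samples. This threshold is not monotone in the smoothness of the kernel. With uniform cost factors, the original condition remains sufficient for the Gaussian and the Laplace kernel. For kernels of this class that are once but not twice differentiable, no amount of regularization suffices. On $\mathbb R^d$, almost every sample of at least two instances, at least one of them positive, then has no pure equilibrium. On an interval, suitable samples have two equilibria with different classifiers under arbitrarily strong regularization.

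**Key Words:** Static Prediction Games, Kernel Methods, Nash Equilibrium, Lower Bounds

## 1. Introduction

A spam filter changes the messages it will receive, because senders adapt to it. Brückner and Scheffer (2009) and Brückner et al. (2011) describe this as a game in which a learner selects a classifier while a data generator modifies the training sample. Their recommendation to play a Nash equilibrium depends on there being exactly one. For Nash logistic regression with uniform cost factors, Corollary 11 of Brückner et al. (2011) guarantees this when the regularization parameters satisfy

$$\rho_{-1}\rho_{+1}\ge 1. \tag{1}$$

The guarantee assumes that the image $\phi(\mathcal X)$ of the input space under the feature map is convex. For a normalized radial kernel, this image lies on a sphere, and it is nonconvex as soon as it contains two points. The kernelized game in Section 5.1 of their paper lets the data generator submit linear combinations of feature vectors. Such a combination need not represent any input. We ask how far the guarantee extends when the data generator has to produce inputs.

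Subsequent work does not settle this question. Rota Bulò et al. (2017) extend the uniqueness analysis to randomized players, assuming that each expected cost is convex and twice differentiable in the player's own parameters. Ribeiro et al. (2025) use feature-space perturbations as a relaxation of input perturbations in minimax kernel learning. For smooth models, a large penalty makes the adversary's problem convex (Sinha et al., 2018), and weak feedback makes retraining a contraction (Perdomo et al., 2020). These are sufficient conditions, and they do not say how much regularization a given kernel needs. Pinot et al. (2020) prove nonexistence of pure equilibria in a different setting, a game of adversarial examples with the zero-one loss.

We define an explicit quantity $\Theta(k)$ that measures how closely the kernel's transformation cost resembles a quadratic at short distances and a metric at long distances. For scale mixtures of Gaussians and closed convex input spaces, we prove that the worst-case threshold for a unique pure equilibrium lies between $\Theta(k)/24$ and $13\,\Theta(k)/16$. This includes the case $\Theta(k)=\infty$. For $k(x,x')=\exp(-|x-x'|^\alpha)$ and uniform cost factors, our results give the following picture.

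| Exponent | Pure Nash equilibria |
|---|---|
| $0<\alpha\le1$ | Exactly one if $\rho_{-1}\rho_{+1}\ge 1/2$; no instance is modified. |
| $1<\alpha<2$ | Both existence and uniqueness fail for arbitrarily large $\rho_{-1},\rho_{+1}$. |
| $\alpha=2$ | Exactly one under condition (1). |

Smoothness alone does not preserve (1) either. We exhibit mixtures of two Gaussian kernels that approach the Gaussian kernel uniformly while their thresholds tend to infinity.

Section 2 defines the game, and Section 3 bounds the threshold from both sides. Section 4 treats kernels of intermediate smoothness. Section 5 applies the results to particular kernels, and Section 6 lists what remains open.

## 2. Problem Setting

We write $|\cdot|$ for the Euclidean norm and work with the following kernels.

**Assumption 1** *The input space $\mathcal X\subseteq\mathbb R^d$ is nonempty, closed, and convex. The kernel is $k(x,x')=1-\gamma(|x-x'|)$, where*

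$$\gamma(r)=\int\big(1-e^{-sr^2/2}\big)\,\mathrm d\Lambda(s)$$

*for a probability measure $\Lambda$ on $(0,\infty)$.*

By Schoenberg (1938), these are exactly the continuous radial kernels that satisfy $k(x,x)=1$, vanish at infinity, and are positive semidefinite in every dimension. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$, with norm $\|\cdot\|$ and feature map $\phi(x)=k(x,\cdot)$. We set

$$\psi(v):=\gamma(|v|),\qquad H:=\int s\,\mathrm d\Lambda(s)\in(0,\infty].$$

Then $\frac12\|\phi(v)-\phi(x)\|^2=\psi(v-x)$.

A sample consists of inputs $x_1,\dots,x_n\in\mathcal X$ with labels $y_i\in\{-1,+1\}$, where $+1$ denotes spam. The learner chooses $f\in\mathcal H$, and the data generator chooses $\mathbf u=(u_1,\dots,u_n)\in\mathcal X^n$. With $\ell(z):=\log(1+e^z)$ and $\sigma:=\ell'$, their costs are

$$\theta_{-1}(f,\mathbf u)=\sum_{i=1}^n c_{-1,i}\,\ell(-y_if(u_i))+\frac{\rho_{-1}}2\|f\|^2,$$

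$$\theta_{+1}(f,\mathbf u)=\sum_{i=1}^n c_{+1,i}\,\ell(f(u_i))+\frac{\rho_{+1}}{2n}\sum_{i=1}^n\|\phi(u_i)-\phi(x_i)\|^2 .$$

Here $\rho_{\pm1}>0$, and each player's cost factors are positive and sum to one. These are the cost functions of Definition 10 in Brückner et al. (2011). An *equilibrium* always means a pure Nash equilibrium: a pair $(f,\mathbf u)$ in which each action globally minimizes its player's cost, given the other action.

The data generator's problem separates over the instances. We say that *sender $i$* minimizes

$$J_i(v):=\ell(f(v))+\lambda_i\psi(v-x_i),\qquad \lambda_i:=\frac{\rho_{+1}}{n\,c_{+1,i}},$$

over $v\in\mathcal X$. The strength of regularization is measured by

$$\eta:=\rho_{-1}\min_i\lambda_i=\frac{\rho_{-1}\rho_{+1}}{n\max_i c_{+1,i}} .$$

For uniform cost factors, $\eta=\rho_{-1}\rho_{+1}$. We abbreviate $c_i:=c_{-1,i}$ and $t_i:=(1+y_i)/2$.

**Lemma 1** *Under Assumption 1, the following statements hold.*

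1. *The function $\gamma$ increases continuously from $0$ to $1$. On $(0,\infty)$ it is real analytic, and $0<\gamma'(r)\le2\gamma(r)/r$.*
2. *The ratio $2\gamma(r)/r^2$ increases to $H$ as $r\downarrow0$, and $\sqrt\gamma$ is subadditive.*
3. *If $H<\infty$, then $\psi$ is twice continuously differentiable, $\gamma''(0)=H$, $-\frac H2 \mathbf I\preceq\nabla^2\psi\preceq H\mathbf I$, and $(\gamma')^2\le H$.*

**Proof.** Analyticity holds because $1-\gamma$ is a Laplace transform evaluated at $r^2/2$. Put $a=sr^2/2$. Differentiation under the integral gives

$$\frac{\gamma'(r)}r=\int se^{-a}\,\mathrm d\Lambda,\qquad \gamma''(r)=\int s(1-2a)e^{-a}\,\mathrm d\Lambda .$$

These are the tangential and radial eigenvalues of $\nabla^2\psi$. The bound in the first statement follows from $ae^{-a}\le1-e^{-a}$. The second statement follows from monotone convergence and the triangle inequality in $\mathcal H$. For the third, use dominated convergence, the bounds $-\frac12\le(1-2a)e^{-a}\le1$, and Jensen's inequality in the form $\gamma'(r)^2\le\int s\cdot2ae^{-2a}\,\mathrm d\Lambda\le H$. ■

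**Lemma 2** *Under Assumption 1, the learner has a unique best response $f_{\mathbf u}$ to each $\mathbf u$. It depends continuously on $\mathbf u$ and satisfies*

$$f_{\mathbf u}=\frac1{\rho_{-1}}\sum_i c_iy_iq_i\,\phi(u_i),\qquad q_i:=\sigma(-y_if_{\mathbf u}(u_i)), \tag{2}$$

*where*

$$\sum_ic_iq_i^2\le\frac14,\qquad Q:=\sum_ic_iq_i\le\frac12,\qquad q_i\ge\underline q:=\sigma\Big(-\frac1{2\rho_{-1}}\Big). \tag{3}$$

**Proof.** The learner's cost is continuous and strongly convex, and (2) is its stationarity condition. Taking the inner product of (2) with $f_{\mathbf u}$ gives

$$0\le\rho_{-1}\|f_{\mathbf u}\|^2=\sum_ic_iq_i\log\frac{1-q_i}{q_i}.$$

The function $g(q)=q\log\frac{1-q}q+2q^2-\frac12$ has $g(\frac12)=g'(\frac12)=0$ and $g''(q)=4-\frac1{q(1-q)^2}<0$. Hence $g\le0$, which proves the first bound in (3). The second follows by Cauchy–Schwarz. The third follows from $|f_{\mathbf u}(v)|\le\|f_{\mathbf u}\|\le1/(2\rho_{-1})$.

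Finally, add the strong convexity inequalities at two minimizers. Since $\ell$ is 1-Lipschitz,

$$\rho_{-1}\|f_{\mathbf u}-f_{\tilde{\mathbf u}}\|^2\le(\|f_{\mathbf u}\|+\|f_{\tilde{\mathbf u}}\|)\max_i\|\phi(u_i)-\phi(\tilde u_i)\|.$$

This proves continuity. ■

## 3. The Regularization Threshold

Assumption 1 is in force throughout Sections 3 and 4. We compare two quantities, one defined by the game and one by the kernel alone. The infimum of the empty set is $\infty$.

**Definition 3** *The* threshold *$\eta^*(k)$ is the infimum of all $C>0$ such that every game with kernel $k$ and $\eta>C$ has exactly one equilibrium. The dimension, input space, sample, cost factors, and regularization parameters are otherwise arbitrary.*

**Definition 4** *A pair $(T,r_0)\in[1,\infty)\times[0,\infty)$ is* admissible *if*

$$\gamma''(r)\ge H/T\qquad\text{for all }0<r<r_0, \tag{A}$$

$$\gamma(R+r)-\gamma(R)\le T\gamma(r)\qquad\text{for all }r\ge r_0,\ R\ge0. \tag{B}$$

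*We denote by $\Theta(k)$ the infimum of $T$ over all admissible pairs.*

Condition (A) makes the cost uniformly convex below $r_0$, and it forces $r_0=0$ if $H=\infty$. Condition (B) is a relaxed triangle inequality above $r_0$. Lemmas 5 and 6 derive a unique equilibrium from these conditions. Lemmas 7 and 8 recover the conditions from the existence of a unique equilibrium. Theorem 9 combines the two directions.

### 3.1 An Upper Bound

Condition (B) rules out long moves.

**Lemma 5** *Suppose that (B) holds, $\eta\ge T/2$, and $f=f_{\mathbf u}$ for some $\mathbf u$. Then $J_i(v)>J_i(x_i)$ for every $v\ne x_i$ with $|v-x_i|\ge r_0$.*

**Proof.** Let $r=|v-x_i|$. The distances from $u_j$ to $v$ and to $x_i$ differ by at most $r$, so $|k(u_j,v)-k(u_j,x_i)|\le T\gamma(r)$. By (2) and (3),

$$|f(v)-f(x_i)|\le \frac{T\gamma(r)}{2\rho_{-1}}\le\lambda_i\gamma(r).$$

The claim follows from $0<\ell'<1$. ■

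Condition (A) controls short moves. The next proof adapts the monotonicity method of Rosen (1965), as used by Brückner et al. (2011). It compares two equilibria directly, because the segment between their feature vectors is not feasible.

**Lemma 6** *Suppose that (A) holds with $r_0>0$ and that $\eta>\frac{13}{16}T$. Suppose also that, against every $f_{\mathbf u}$, each sender $i$ has a best response, and all its best responses lie in $K_i:=\{v\in\mathcal X:|v-x_i|\le r_0\}$. Then there is exactly one equilibrium.*

**Proof.** Since $r_0>0$, we have $H<\infty$. By (A) and $\gamma'(0)=0$, both $\gamma''(r)$ and $\gamma'(r)/r$ are at least $H/T$ for $0<r\le r_0$. For $f=f_{\mathbf u}$, Lemma 1 and (2) give $\nabla^2f\succeq-(QH/\rho_{-1})\mathbf I$. Thus, on $K_i$, the function $J_i$ and all functions

$$G_{i,p}(v):=pf(v)+\lambda_i\psi(v-x_i),\qquad 0\le p\le1,$$

have Hessians whose eigenvalues are at least

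$$\frac H{\rho_{-1}}\Big(\frac\eta T-Q\Big)>0. \tag{4}$$

Each sender's best response is therefore unique. By Lemma 2 and compactness, it is continuous in $\mathbf u$. Brouwer's theorem on $\prod_iK_i$ yields an equilibrium.

Now let $(f,\mathbf u)$ and $(\tilde f,\tilde{\mathbf u})$ be equilibria. Write $\phi_i=\phi(u_i)$, $z_i=f(u_i)$, and $p_i=\sigma(z_i)$. For any quantity $w$, put $\Delta w=w-\tilde w$ and $\bar w=(w+\tilde w)/2$.

At $u_i$, the gradients of $G_{i,p_i}$ and $J_i$ agree. First-order optimality and (4) therefore imply

$$G_{i,p_i}(\tilde u_i)-G_{i,p_i}(u_i)\ge\frac H{2\rho_{-1}}\Big(\frac\eta T-Q\Big)|\Delta u_i|^2 .$$

Add the corresponding inequality for the second equilibrium. The transformation costs cancel, and $\|\Delta\phi_i\|^2\le H|\Delta u_i|^2$ by Lemma 1. With $m:=\eta/T-\bar Q>0$, we obtain

$$\Delta p_i\langle\bar f,\Delta\phi_i\rangle+\bar p_i\langle\Delta f,\Delta\phi_i\rangle+\frac m{\rho_{-1}}\|\Delta\phi_i\|^2\le0. \tag{5}$$

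Equation (2) can be written as $\rho_{-1}f+\sum_ic_i(p_i-t_i)\phi_i=0$. Subtracting its two versions and pairing with $\Delta f$ gives

$$\rho_{-1}\|\Delta f\|^2+\sum_ic_i\Big[\Delta p_i\langle\Delta f,\bar\phi_i\rangle+(\bar p_i-t_i)\langle\Delta f,\Delta\phi_i\rangle\Big]=0. \tag{6}$$

Multiply (5) by $c_i$, sum over $i$, and add (6). Since $\Delta z_i=\langle\Delta f,\bar\phi_i\rangle+\langle\bar f,\Delta\phi_i\rangle$, the result is

$$\rho_{-1}\|\Delta f\|^2+\sum_ic_i\Big[\Delta p_i\Delta z_i+2a_i\langle\Delta f,\Delta\phi_i\rangle+\frac m{\rho_{-1}}\|\Delta\phi_i\|^2\Big]\le0,$$

where $a_i:=\bar p_i-t_i/2$. As $\sigma$ is increasing, $\Delta p_i\Delta z_i\ge0$. Completing the squares leaves

$$\|\Delta f\|^2\Big(m-\sum_ic_ia_i^2\Big)\le0 .$$

We have $a_i=\bar q_i$ for non-spam and $a_i=\frac12-\bar q_i$ for spam. In both cases $a_i^2\le\bar q_i^{\,2}+\frac14(1-\bar q_i)^2$. By convexity, the first two bounds in (3) also hold for the averages $\bar q_i$. Hence

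$$\sum_ic_ia_i^2\le\frac9{16}-\frac{\bar Q}2\le\frac{13}{16}-\bar Q<m .$$

It follows that $f=\tilde f$. Uniqueness of the senders' best responses then gives $\mathbf u=\tilde{\mathbf u}$. ■

### 3.2 A Lower Bound

By (2), the learner places a peak of the kernel on every modified spam instance. If $H=\infty$, this peak is too sharp for a sender who has moved to remain on it. A similar mechanism excludes point masses from local minimizers of strongly repulsive interaction energies (Balagué et al., 2013).

**Lemma 7** *Let $H=\infty$ and $u\ne x_i$. Suppose that $f=\beta\phi(u)+g$, where $\beta>0$ and $g$ is twice continuously differentiable near $u$. Put*

$$S(v):=\ell(\beta+g(v))+\lambda_i\psi(v-x_i).$$

*If $e$ is a unit vector with $e^{\mathsf T}\nabla S(u)\le0$, then $J_i(u+re)<J_i(u)$ for all sufficiently small $r>0$. In particular, $u$ is not a local minimizer of $J_i$ on $\mathbb R^d$.*

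**Proof.** We have $f(v)=\beta+g(v)-\beta\psi(v-u)$, and $\ell'$ has a positive lower bound on bounded intervals. So there is $c>0$ with $J_i(v)\le S(v)-c\,\psi(v-u)$ near $u$, and equality holds at $u$. Since $S$ is twice continuously differentiable near $u$,

$$J_i(u+re)-J_i(u)\le O(r^2)-c\gamma(r).$$

The right side is negative for small $r$ because $\gamma(r)/r^2\to\infty$. ■

Samples with only two instances now suffice to recover both (A) and (B). The radius $r_0$ will be the supremum of the displacements in their equilibria.

**Lemma 8** *Fix $\rho_{-1}\ge1$ and $\rho_{+1}>0$. Consider the games on $\mathcal X=\mathbb R$ with uniform cost factors and two spam instances $x_1=a$ and $x_2=-a$. If the game has exactly one equilibrium for every $a\ge0$, then $\Theta(k)\le12\eta/\underline q$.*

**Proof.** Reflecting the line and exchanging the senders maps equilibria to equilibria. By uniqueness, $f$ is even and $u_2=-u_1$. For $a=0$, exchanging the senders alone also gives $u_1=u_2$, so $u_1=0$. For $a>0$ we have $u_1\ge0$, since otherwise $-u_1$ would give sender 1 the same score at a lower cost. By Lemma 2,

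$$f=b\,\big(\phi(u_1)+\phi(-u_1)\big),\qquad \frac{\underline q}{2\rho_{-1}}\le b\le\frac14 .$$

In particular $f>0$, so $\ell'(f)\ge\frac12$ everywhere. Set $T:=12\eta/\underline q$ and note that $T\ge6\rho_{+1}/b$.

Write $h(a):=u_1-a$ and $R(a):=2u_1$. Sender 1 does at least as well as by staying, and $|a+u_1|\ge|h|$. Therefore

$$b<f(u_1)\le f(a)\le2b\,\big(1-\gamma(|h|)\big).$$

Thus $\gamma(|h|)<\frac12$, and $r_0:=\sup_a|h(a)|$ is finite. By Lemma 2, limits of equilibria are equilibria. So the bounded function $h$ has a closed graph and is continuous. Since $h(0)=0$, the function $|h|$ takes every value in $(0,r_0)$, and $R$ takes every value in $[0,\infty)$. We show that $(T,r_0)$ is admissible.

*Condition (A).* If $H=\infty$, Lemma 7 gives $h\equiv0$, so the condition is vacuous. Otherwise, take $0<r<r_0$ and choose $a$ with $|h(a)|=r$. With $z=f(u_1)$, second-order optimality gives

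$$0\le J_1''(u_1)=\ell''(z)\,b^2\gamma'(R)^2-\ell'(z)\,b\,\big(H+\gamma''(R)\big)+\rho_{+1}\gamma''(r).$$

Using $\ell''\le\frac14$, $\ell'(z)\ge\frac12$, and Lemma 1, we get

$$\rho_{+1}\gamma''(r)\ge\frac{b(1-b)H}4\ge\frac{bH}6 .$$

Hence $\gamma''(r)\ge H/T$.

*Condition (B).* Take $R\ge0$ and $r\ge r_0$, and choose $a$ with $R(a)=R$. Moving from $u_1$ to $u_1+r$ lowers the score of sender 1 by $b[\gamma(r)+\gamma(R+r)-\gamma(R)]$. Its loss falls by at least half this amount. Since $\sqrt\gamma$ is subadditive and $|h|\le r$, its transformation cost rises by at most

$$\rho_{+1}\big[\gamma(|h|+r)-\gamma(|h|)\big]\le\rho_{+1}\Big[\gamma(r)+2\sqrt{\gamma(r)\gamma(|h|)}\Big]\le3\rho_{+1}\gamma(r).$$

The move cannot be profitable, so

$$\gamma(R+r)-\gamma(R)\le\frac{6\rho_{+1}}b\,\gamma(r)\le T\gamma(r).$$

The case $R=0$, $r>0$ also shows that $T\ge1$. ■

To state the main result, we define

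$$M:=\sup_{r>0,\,R\ge0}\frac{\gamma(R+r)-\gamma(R)}{\gamma(r)}\in[1,\infty].$$

**Theorem 9** *Every kernel as in Assumption 1 satisfies*

$$\frac1{24}\,\Theta(k)\;\le\;\eta^*(k)\;\le\;\frac{13}{16}\,\Theta(k).$$

*The threshold is finite if, and only if, $H<\infty$ or $M<\infty$. If $M<\infty$ and $\eta\ge M/2$, the only equilibrium consists of the unmodified sample and ordinary kernel logistic regression.*

**Proof.** Let $\eta>\frac{13}{16}\Theta(k)$, and choose an admissible pair with $\eta>\frac{13}{16}T$. If $r_0=0$, Lemma 5 shows that $x_i$ is the only best response of sender $i$ to any $f_{\mathbf u}$. Then $(f_{\mathbf x},\mathbf x)$, with $\mathbf x=(x_1,\dots,x_n)$, is the only equilibrium. The same argument with the pair $(M,0)$ proves the last assertion. If $r_0>0$, Lemma 5 and the compactness of $K_i$ supply the hypothesis of Lemma 6. This proves the upper bound.

For the lower bound, fix a finite $\eta>\eta^*(k)$. Lemma 8 applies for every $\rho_{-1}\ge1$ with $\rho_{+1}=\eta/\rho_{-1}$. As $\rho_{-1}\to\infty$ we have $\underline q\to\frac12$, so $\Theta(k)\le24\eta$. Now let $\eta\downarrow\eta^*(k)$.

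If $H=\infty$, then $\Theta(k)=M$. If $H<\infty$, choose $r_0>0$ such that $\gamma''\ge H/2$ on $(0,r_0)$. This radius is admissible with $T=\max\{2,1/\gamma(r_0)\}$. ■

**Remark 10** For general cost factors, the condition of Brückner et al. (2011) is $\rho_{-1}\rho_{+1}\ge n\,\mathbf c_{-1}^{\mathsf T}\mathbf c_{+1}$. In our game, no constant multiple of this bound suffices for any kernel as in Assumption 1. This is why $\eta$ involves a maximum.

To see this, place two spam instances at $0\in\mathbb R$. Let $\rho_{-1}=1$, $\rho_{+1}=\frac16$, $\mathbf c_{+1}=(1-\epsilon,\epsilon)$, and $\mathbf c_{-1}=(\epsilon,1-\epsilon)$, with $0<\epsilon\le\frac12$. A unique equilibrium would be invariant under reflection, so $\mathbf u=0$ and $f=q\phi(0)$ with $q\ge\underline q>\frac13$. By moving far away, sender 1 reduces its loss by an amount approaching $\ell(q)-\ell(0)>\frac16$, at a cost of at most $\lambda_1\le\frac16$. So the game does not have exactly one equilibrium, although $\mathbf c_{-1}^{\mathsf T}\mathbf c_{+1}\to0$ as $\epsilon\to0$. ◇

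## 4. Kernels of Intermediate Smoothness

An infinite threshold could in principle be due to exceptional samples. We now show that, for kernels that are once but not twice differentiable, nonexistence is typical and uniqueness fails as well.

**Assumption 2** *As $r\downarrow0$, we have $\gamma(r)/r\to0$ and $\gamma(r)/r^2\to\infty$.*

By Lemma 1, this implies that $H=\infty$ and that $\psi$ is continuously differentiable with $\nabla\psi(0)=0$.

### 4.1 Nonexistence of a Nash Equilibrium

Under Assumption 2, small moves are free to first order, so any nonzero slope of the classifier induces a sender to move. By Lemma 7, an isolated spam sender who has moved is never optimally placed against the learner's response. The next proof shows that the ways to avoid this conflict account for only a null set of samples.

**Theorem 11** *Let Assumptions 1 and 2 hold with $\mathcal X=\mathbb R^d$. Fix $n\ge2$, labels of which at least one is $+1$, and arbitrary cost factors and regularization parameters. For Lebesgue-almost every $(x_1,\dots,x_n)\in\mathbb R^{nd}$, the game has no pure equilibrium.*

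**Proof.** Partition the configurations $\mathbf u\in\mathbb R^{nd}$ into finitely many strata according to which of the points $u_i$ coincide. Each stratum is a relatively open subset of a linear subspace. On each stratum, the kernel matrix $\mathbf K=(k(u_i,u_j))_{i,j}$ is a real analytic function of $\mathbf u$.

The scores $z_i=f_{\mathbf u}(u_i)$ are continuous in $\mathbf u$ and solve

$$\rho_{-1}z_i+\sum_jK_{ij}\,c_j\big(\sigma(z_j)-t_j\big)=0,\qquad i=1,\dots,n.$$

The Jacobian of this system in $z$ is $\rho_{-1}\mathbf I+\mathbf K\mathbf D$, where $\mathbf D$ is a positive diagonal matrix. It is invertible, because $\mathbf K\mathbf D$ is similar to a positive semidefinite matrix. By the analytic implicit function theorem, the scores are analytic on each stratum. So are the functions

$$F_i(\mathbf u):=\sigma(z_i)\nabla f_{\mathbf u}(u_i)=-\frac{\sigma(z_i)}{\rho_{-1}}\sum_{j:\,u_j\ne u_i}c_jy_jq_j\nabla\psi(u_i-u_j).$$

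These functions do not depend on $x_1,\dots,x_n$. Every equilibrium satisfies

$$F_i(\mathbf u)+\lambda_i\nabla\psi(u_i-x_i)=0,\qquad i=1,\dots,n. \tag{7}$$

We first confine $\mathbf u$ to a null set. Assume $y_1=+1$, and let $U$ be the open stratum on which all points are distinct. In an equilibrium with $\mathbf u\in U$, Lemma 7 forces $u_1=x_1$. By (7), it follows that $F_1(\mathbf u)=0$.

Every connected component of $U$ contains configurations in which one point $u_j$ is at distance 1 from $u_1$ and all remaining points are arbitrarily far from $u_1$. For $d\ge2$, this holds because $U$ is connected. For $d=1$, the components correspond to orderings, and we take $u_j$ adjacent to $u_1$. Since $q_j\ge\underline q$, $\gamma'(1)>0$, and $\gamma'(r)\le2/r$, the function $F_1$ is nonzero when the remaining points are far enough away.

An analytic function that does not vanish identically on a connected open set has a null zero set. Hence

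$$Z:=(\mathbb R^{nd}\setminus U)\cup\{\mathbf u\in U:F_1(\mathbf u)=0\}$$

is a null set. It contains the data generator's action in every equilibrium of every sample.

It remains to pass from $\mathbf u$ to the sample. The analytic function $\gamma''$ is not identically zero, since $\gamma$ is bounded and strictly increasing. So it has at most countably many zeros in $(0,\infty)$. Outside the origin and the spheres with these radii, $\nabla\psi$ is a local diffeomorphism. On each of these spheres, it is a positive multiple of the identity. Therefore $\mathbb R^d$ is covered by countably many sets on each of which $\nabla\psi$ is injective with a Lipschitz inverse.

Fix a stratum and sets $E_1,\dots,E_n$ from this cover. If an equilibrium lies in the stratum and has $u_i-x_i\in E_i$ for all $i$, then (7) gives

$$x_i=u_i-\big(\nabla\psi|_{E_i}\big)^{-1}\big(-F_i(\mathbf u)/\lambda_i\big),\qquad i=1,\dots,n.$$

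The right side defines a locally Lipschitz map from a subset of $Z\subset\mathbb R^{nd}$ into $\mathbb R^{nd}$, so its image is null. There are only countably many choices of the stratum and the sets $E_i$, which completes the proof. ■

### 4.2 Nonuniqueness of the Nash Equilibrium

The boundary of the input space can hold spam senders in place. We use this to construct two equilibria.

**Theorem 12** *Let Assumptions 1 and 2 hold with $\mathcal X=[0,1]$, and let $\rho_{-1}\rho_{+1}\ge\frac12$. There is a sample for which the game with uniform cost factors has two pure equilibria with different decision functions.*

**Proof.** Define

$$L:=\max_{[0,1]}\gamma',\qquad \delta:=\inf_{0<v\le1}\frac{\gamma(1)-\gamma(1-v)}v .$$

Then $0<\delta\le L<\infty$. Choose an integer $N$ with $N\underline q\ge L/\delta$. The sample has $N$ spam instances at $0$, another $N$ at $1$, and one non-spam instance at a point $x$ to be determined.

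Suppose that the spam instances stay and the non-spam instance is moved to $u$. By Lemma 2, the learner responds with

$$f_u=b_0\phi(0)+b_1\phi(1)-b\,\phi(u).$$

The coefficients are positive and continuous in $u$. Since $\underline q\le q_i<1$ for all $i$, they satisfy

$$b\le\frac{L}{\delta}\,b<\min\{b_0,b_1\},\qquad \max\{b_0,b_1\}\le\frac1{2\rho_{-1}}\le\rho_{+1}.$$

For $v\in[0,1]$, it follows that

$$\begin{aligned}f_u(0)-f_u(v)&=b_0\gamma(v)-b_1\big[\gamma(1)-\gamma(1-v)\big]+b\big[\gamma(u)-\gamma(|u-v|)\big]\\&\le b_0\gamma(v)-(b_1\delta-bL)v\;\le\;\rho_{+1}\gamma(v).\end{aligned}$$

Thus, against every $f_u$, any sender who starts at $0$ strictly prefers to stay. By symmetry, the same holds at $1$.

On the non-spam instance both players incur the same loss, so the remaining game has a potential in the sense of Monderer and Shapley (1996). Write $\theta_{-1}(f,u)$ for the learner's cost when the spam instances stay, and put

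$$W_x(u):=n\,\theta_{-1}(f_u,u)+\rho_{+1}\psi(u-x).$$

This function is jointly continuous in $x$ and $u$. If $u$ minimizes $W_x$ on $[0,1]$, then for all $v\in[0,1]$,

$$W_x(u)\le W_x(v)\le n\,\theta_{-1}(f_u,v)+\rho_{+1}\psi(v-x).$$

After common terms are cancelled, this says that $u$ is a best response of the non-spam sender to $f_u$. So every minimizer of $W_x$ gives an equilibrium. It also follows that the only minimizer of $W_0$ is $0$, and the only minimizer of $W_1$ is $1$.

Let $x^*<1$ be the largest $x$ for which $0$ minimizes $W_x$. Take $x^{(j)}\downarrow x^*$ with $x^{(j)}>x^*$, and minimizers $u^{(j)}>0$ of $W_{x^{(j)}}$. Along a subsequence, $u^{(j)}$ converges to a minimizer $u^*$ of $W_{x^*}$.

Suppose that $u^*=0$. Then the points $u^{(j)}$ are eventually interior best responses. Passing to the limit in their first-order conditions gives

$$\sigma(f_0(0))\,b_1\gamma'(1)-\rho_{+1}\gamma'(x^*)=0, \tag{8}$$

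where the coefficients are now those of $f_0$. In particular, $x^*>0$. Lemma 7 applies to $f_0=(b_0-b)\phi(0)+b_1\phi(1)$ at the point $0$, and (8) states that $S'(0)=0$. The non-spam sender therefore gains from a small step to the right. This is impossible, because $0$ minimizes $W_{x^*}$.

Hence $u^*>0$, and both $0$ and $u^*$ give equilibria for $x=x^*$. If $f_0$ and $f_{u^*}$ were equal, (2) would give them the same coefficients $b_0$ and $b_1$. Then $\phi(0)$ would be a positive multiple of $\phi(u^*)$. This cannot happen, since the two functions have different maximizers. ■

Pure equilibria remain equilibria when mixed strategies are allowed. Randomization therefore does not restore uniqueness.

## 5. Instances of the Kernel Prediction Game

### 5.1 The Gaussian Kernel

For the Gaussian kernel, a direct bound on the displacements shows that condition (1) survives the loss of convexity.

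**Corollary 13** *For a Gaussian kernel of any bandwidth on any closed convex input space, every game with $\eta\ge1$ has exactly one equilibrium.*

**Proof.** After rescaling the inputs, $\gamma(r)=1-e^{-r^2/2}$ and $H=1$. Let $f=f_{\mathbf u}$. Since $0<k\le1$ and $\gamma'\le e^{-1/2}$, Lemma 2 gives

$$|f(v)-f(x_i)|\le\frac1{2\rho_{-1}},\qquad|\nabla f|\le\frac{e^{-1/2}}{2\rho_{-1}}.$$

By the first bound, $J_i(v)\le J_i(x_i)$ implies $\gamma(r)\le\frac12$ for $r=|v-x_i|$. So best responses exist, and each of them satisfies $\gamma'(r)=r(1-\gamma(r))\ge r/2$.

A step from a best response back toward $x_i$ is feasible and cannot be profitable. The second bound then gives $\gamma'(r)\le\frac12e^{-1/2}<0.31$, and hence $r<1$. On $[0,1]$ the function $\gamma'$ is increasing, with $\gamma'(\frac13)\ge\frac13\cdot\frac{17}{18}>0.31$. Therefore $r<\frac13$.

On $(0,\frac13)$ we have $\gamma''\ge\frac89\cdot\frac{17}{18}>\frac56$. Lemma 6 applies with $r_0=\frac13$ and $T=\frac65$, because $\frac{13}{16}\cdot\frac65<1$. ■

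### 5.2 Exponential Power and Matérn Kernels

The exponential power kernels are $e^{-r^\alpha}$ with $0<\alpha\le2$. The Matérn kernels are the normalized multiples of $r^\nu K_\nu(r)$ with $\nu>0$, where $K_\nu$ is the modified Bessel function. Both families satisfy Assumption 1. For the Matérn kernel, $\gamma(r)$ has the order of $r^{2\nu}$, $r^2\log(1/r)$, or $r^2$ as $r\downarrow0$, according as $\nu<1$, $\nu=1$, or $\nu>1$ (Stein, 1999, Chapter 2).

**Corollary 14** *The exponential power kernel has a finite threshold if, and only if, $\alpha\le1$ or $\alpha=2$. For $\alpha\le1$ and $\eta\ge\frac12$, the equilibrium is unique and leaves the sample unmodified. The Matérn kernel has a finite threshold if, and only if, $\nu\le\frac12$ or $\nu>1$. Theorems 11 and 12 apply to all remaining members of both families.*

**Proof.** For $\alpha\le1$, the function $\gamma$ is concave, so $M=1$. For $\nu\le\frac12$, the function $\gamma(r)$ is within constant factors of $\min\{r^{2\nu},1\}$. Lemma 1 then gives $\gamma'(r)\le Cr^{2\nu-1}$, and this bound is nonincreasing in $r$. Hence $\gamma(R+r)-\gamma(R)\le C'\min\{r^{2\nu},1\}$, so $M<\infty$. For $\alpha=2$ or $\nu>1$, we have $H<\infty$. Theorem 9 covers all these cases. For $1<\alpha<2$ and for $\frac12<\nu\le1$, Assumption 2 holds, and the threshold is infinite by Theorem 11. ■

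### 5.3 Mixtures of Two Gaussian Kernels

The lower bound of Theorem 9 also shows that the guarantee for the Gaussian kernel is unstable under small changes of the kernel.

**Corollary 15** *For $0<\epsilon\le\frac12$, let $k_\epsilon$ have the radial profile*

$$(1-3\epsilon^2)\,e^{-r^2/2}+3\epsilon^2e^{-r^2/(2\epsilon^2)}.$$

*This kernel is infinitely differentiable, has $H\le4$, and differs from the Gaussian kernel by at most $3\epsilon^2$. There are absolute constants $c,C>0$ with $c/\epsilon\le\eta^*(k_\epsilon)\le C/\epsilon$.*

**Proof.** We have $H=4-3\epsilon^2$ and $\gamma''(\sqrt3\,\epsilon)\le1-6e^{-3/2}<0$. Every admissible pair therefore has $r_0<2\epsilon$. Moreover,

$$\gamma(2\epsilon)\le8\epsilon^2,\qquad\gamma(1+2\epsilon)-\gamma(1)\ge e^{-2}\epsilon,$$

where the second bound uses $1-3\epsilon^2\ge\frac14$ and $re^{-r^2/2}\ge2e^{-2}$ on $[1,2]$. Condition (B) now gives $\Theta(k_\epsilon)\ge1/(8e^2\epsilon)$.

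Conversely, take $r_0=\epsilon$. On $(0,\epsilon)$, the narrow component contributes a nonnegative amount to $\gamma''$, and the wide component contributes at least $\frac3{16}e^{-1/8}$. So (A) holds with an absolute constant. By Lemma 1, $\gamma(R+r)-\gamma(R)\le\min\{2r,1\}$, while $\gamma(r)\ge\frac14(1-e^{-r^2/2})$. For $r\ge\epsilon$, the ratio of these bounds is $O(1/\epsilon)$. Thus $\Theta(k_\epsilon)$ has the order of $1/\epsilon$, and Theorem 9 completes the proof. ■

**Remark 16** The argument of Lemma 5 also applies to the representation in the case study of Brückner et al. (2011), namely binary word vectors with the linear kernel. The proofs of (2) and of $Q\le\frac12$ hold for any feature map. On $\mathcal X=\{0,1\}^d$, they bound the absolute value of every weight of the learner by $1/(2\rho_{-1})$. Changing $s\ge1$ words thus saves sender $i$ less than $s/(2\rho_{-1})$ and costs $\lambda_is/2$. With uniform cost factors and under condition (1), the only equilibrium on binary vectors is therefore ordinary logistic regression on the unmodified sample. In this parameter range, any equilibrium modification in the convex game arises from admitting non-binary vectors. ◇

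## 6. Conclusion

We studied Nash logistic regression when the data generator must produce inputs. For scale mixtures of Gaussian kernels on closed convex input spaces, Theorem 9 determines the worst-case threshold for a unique pure equilibrium up to an absolute factor. The threshold is finite exactly when the kernel is twice differentiable or its transformation cost obeys a relaxed triangle inequality. In the second case, sufficient regularization stops every sender from moving. For kernels that are once but not twice differentiable, Theorems 11 and 12 show that both existence and uniqueness fail under arbitrarily strong regularization.

These results concern exact equilibria and the logistic loss. The optimal constants in Theorem 9 remain open, as does the quality of the best approximate pure equilibrium under Assumption 2.
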